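# MIXTURE DENSITIES, TAME LIKELIHOODS AND THE CONVERGENCE OF THE EM ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redner and Walker proved that the EM algorithm for a mixture of exponential families converges if the sample is large, the true proportions are positive, the Fisher information is nonsingular and the starting value is near the consistent estimate. We remove all four hypotheses for regular exponential families of the following kinds: those giving no mass to supporting hyperplanes of the convex support, those with finite support, power series families, and products of these. For every sample, and every starting value with positive proportions from which the iteration is defined, either the likelihood tends to infinity or the mixing distribution converges. The error is then bounded by a negative power of the iteration number, and an example shows that this power can be arbitrarily close to zero. Proportions may tend to zero, and component parameters may tend to the boundary. The parameter of a component whose proportion vanishes is shown to converge only for one-parameter families, under a mild further condition.

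**Key words.** mixture densities, EM algorithm, exponential families, boundary solutions, o-minimal structures

## 1. Introduction

This paper concerns mixture densities

$$p(x\mid\Phi)=\sum_{i=1}^m\alpha_i\,p_i(x\mid\phi_i),\tag{1.1}$$

in which the proportions $\alpha_i$ are nonnegative with sum one, and $p_i$ ranges over an exponential family with mean parameter $\phi_i\in\Omega_i\subseteq R^{d_i}$. The set of all such $\Phi=(\alpha_1,\dots,\alpha_m,\phi_1,\dots,\phi_m)$ is denoted by $\Omega$. From observations $x_1,\dots,x_N$, the EM algorithm [11] produces a sequence $\Phi^{(j)}$ along which $L(\Phi)=\sum_k\log p(x_k\mid\Phi)$ does not decrease. We ask whether the sequence converges.

Redner and Walker [23, Thm. 5.2] gave a local answer. Suppose the data come from a density (1.1) with positive proportions and positive definite Fisher information. Then, almost surely for large $N$, the iterates converge linearly to the consistent root of the likelihood equations, provided they start close enough to it. Without these hypotheses, [23, Thm. 5.1] shows that the set of limit points is compact, and connected if it lies in $\Omega$. It does not show that this set is a point.

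*Example* 1.1. In a latent class model for $n$ binary responses,

$$p_i(x\mid\phi_i)=\prod_{l=1}^n\phi_{il}^{x_l}(1-\phi_{il})^{1-x_l},\qquad \phi_i\in(0,1)^n.$$

The maximizers of the likelihood need not be isolated, and they may have some $\phi_{il}$ equal to 0 or 1. (See [16] for these phenomena in contingency tables.) Such a solution lies outside $\Omega$, and the local theorem does not apply to it however large the sample is.

Our main result, Theorem 5.2, applies to every sample and requires no true parameter. It assumes that the component families are regular and satisfy a condition which holds for the usual continuous families, for finite and power series families, and for their products. It states that along any EM sequence in $\Omega$ with positive proportions and bounded likelihood, the posterior probabilities, the proportions and the parameters of all components with positive limiting proportion converge along paths of finite length. The error is $O(j^{-\gamma})$ for some $\gamma>0$, and it decreases geometrically if the limit is a nondegenerate interior point.

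The limit need not be a maximizer. If $\alpha_i^{(j)}\to0$, the limit of $\phi_i^{(j)}$ has no bearing on the limiting mixture, and we prove that it exists only in a one-parameter case.

Earlier work is reviewed in §2. In §3 we prove an inequality for likelihoods on "tame" sets, and in §4 we use it to obtain convergence for a general class of incomplete data problems. Exponential families are treated in §5. In §6 we show that the rate cannot be improved in general.

## 2. A review of the literature

**2.1. Limit points.** Wu [26] showed that, under continuity and compactness hypotheses, the limit points of an EM sequence are stationary. Boyles [7] gave a generalized EM sequence that does not converge. Convergence of the whole sequence is classically obtained by assuming that stationary points are isolated or that the M-step has suitable uniqueness properties; see [26] and Vaida [25]. Chrétien and Hero [9] and Tseng [24] viewed EM as a proximal method with a Kullback–Leibler penalty and studied its limit points, including those on the boundary. We use the same view. Kunstner, Kumar and Schmidt [17] gave rates of approach to stationarity.

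When only proportions are estimated the problem is concave, and convergence, boundary included, follows from Csiszár and Tusnády [10]. Finesso and Spreij [14] studied the iterates for the latent class model with two responses.

**2.2. Convergence to the true parameter.** Finite-sample local theory was developed by Balakrishnan, Wainwright and Yu [3], and slow convergence under singular information was analyzed by Dwivedi et al. [13]. Zhou et al. [27] proved global convergence of an overparametrized gradient variant for well separated normal mixtures. Balanov and Bendory [4] proved that population EM recovers a univariate normal mixture with known common variance from any start with positive weights and distinct means, if enough components are fitted. They allow for vanishing weights, and they obtain convergence of the mixing distribution from the finiteness of the set of stationary mixtures. These results use the law of the data, and their conclusions are stronger than ours where they apply.

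**2.3. Gradient inequalities.** The inequality of Łojasiewicz [20], extended by Kurdyka [18], yields convergence of descent methods without isolated stationary points [1], [2]. Kang, Zhang and Wong [15] applied it to majorization algorithms. The closest work known to us is that of Noll [22], who treats EM as alternating Bregman projection and obtains convergence of the iterates, with rates, under definability hypotheses.

To our knowledge, these results do not cover iterates that approach the boundary of the domain of the divergence. The usual argument needs the gain in $L$ to dominate the squared gradient and the squared step. These comparisons degenerate when $\alpha_i\to0$ or when $\phi_i$ approaches the boundary of $\Omega_i$.

We replace the gradient by the gain available from small *relative* changes in the complete-data probabilities. The device of choosing a curve through the worst points of successive level sets is Kurdyka's [18], and the summation argument of §4 is that of [1], [2].

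## 3. The likelihood on a tame set

We describe a model by the numbers it assigns to the sample. Let $u=(u_{ik})$ be a nonnegative $m\times N$ matrix; for a mixture, $u_{ik}=\alpha_ip_i(x_k\mid\phi_i)$. When the column sums $p_k(u)=\sum_iu_{ik}$ are positive, put

$$L(u)=\sum_{k}\log p_k(u),\qquad w_{ik}(u)=\frac{u_{ik}}{p_k(u)}.$$

A model is then a set $U$ of such matrices.

Call a set or function *tame* if it is definable in the real field expanded by all restricted analytic functions and all real powers. Miller [21] proved that this structure is o-minimal and polynomially bounded. We need only the following facts; see also [12].

**(T1)** Semialgebraic sets are tame. So are the functions $s\mapsto s^r$ on $(0,\infty)$, and the restriction to a compact box of any function analytic near that box. Finite unions, complements, products and projections of tame sets are tame. Hence so are images, compositions, suprema and infima formed from tame sets and functions.

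**(T2)** A tame subset of $R$ is a finite union of points and intervals. A tame function on an interval is continuous outside a finite set.

**(T3)** If a tame subset of $R\times R^d$ has a nonempty fiber over each $s\in(0,\varepsilon)$, it contains the graph of a tame function on $(0,\varepsilon)$.

**(T4)** A bounded tame function $f$ on $(0,\varepsilon)$ is continuously differentiable near 0. Either it is constant near 0, or there are $a\ne0$ and $r>0$ such that $f(s)-f(0+)\sim as^r$ and $f'(s)\sim ars^{r-1}$ as $s\to0$.

Write $u(1+y)$ for the matrix with entries $u_{ik}(1+y_{ik})$. For $u\in U$ with positive column sums, define

$$D(u)=\sup\Big\{\sum_{i,k}w_{ik}(u)\,(y_{ik}-y_{ik}^2):\ |y_{ik}|\le\tfrac12\text{ for all }i,k,\ \ u(1+y)\in U\Big\}.\tag{3.1}$$

Thus $0\le D(u)\le N/4$. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**THEOREM 3.1.** *Let $U$ be bounded and tame.*

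(i) *For every real $\ell$ there are $c,\varepsilon>0$ and $\eta\in(0,1)$ such that*

$$D(u)\ge c\,(\ell-L(u))^{2-\eta}\qquad\text{whenever }u\in U\text{ and }\ell-\varepsilon<L(u)<\ell.$$

(ii) *A bounded interval contains only finitely many $\ell$ for which some sequence in $U$ has $L\to\ell$ and $D\to0$.*

*Proof.* Since $U$ is bounded, the column sums stay in a compact subinterval of $(0,\infty)$ wherever $L$ is bounded below. By (T1), $L$ and $D$ are tame on the part of $U$ where $L$ lies in a given bounded interval. Let $d(\ell)$ be the infimum of $D$ on the level set $\{u\in U:L(u)=\ell\}$, with $d(\ell)=N$ if this set is empty. Then $d$ is tame on bounded intervals.

To prove (i), note that by (T2) the level sets at $\ell-s$ are either empty for all small $s>0$ or nonempty for all small $s>0$. In the first case there is nothing to prove. In the second, (T3) gives a tame curve $u(s)$ in $U$ with

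$$L(u(s))=\ell-s,\qquad D(u(s))\le d(\ell-s)+s^2.$$

Apply (T4) to each entry of $u(s)$, and choose $\eta\in(0,1)$ smaller than all the exponents that occur.

For small $s$ and $0\le h\le s/2$, define $y$ by $u(s-h)=u(s)(1+y)$, taking $y_{ik}=0$ for entries that are constant near 0. A nonconstant entry with exponent $r$ changes by at most $Chs^{r-1}$ between $s$ and $s-h$. There are two cases.

- If the entry has a positive limit, then $|y_{ik}|\le Chs^{r-1}$.
- If its limit is zero, the entry is of exact order $s^r$. Then $|y_{ik}|\le Ch/s$ and $w_{ik}(u(s))\le Cs^r$.

Together these give, for some constant $C_1$,

$$|y_{ik}|\le C_1h/s,\qquad \sum_{i,k}w_{ik}(u(s))\,y_{ik}^2\le C_1h^2s^{\eta-2}.$$

On the other hand, $z-1\ge\log z$ gives

$$\sum_{i,k}w_{ik}(u(s))\,y_{ik}=\sum_k\Big(\frac{p_k(u(s-h))}{p_k(u(s))}-1\Big)\ge L(u(s-h))-L(u(s))=h.$$

Take $h=s^{2-\eta}/(2C_1)$. Since $h/s\to0$, this $y$ is admissible in (3.1) for small $s$, and $D(u(s))\ge h/2$. Therefore

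$$d(\ell-s)\ge \frac{s^{2-\eta}}{4C_1}-s^2\ge cs^{2-\eta}$$

for small $s$, which is (i).

By (i), the zero set of $d$ contains no interval. By (T2), $d$ therefore has only finitely many zeros and discontinuities in a bounded interval. Since $D(u)\ge d(L(u))$, every $\ell$ in (ii) is one of these. This completes the proof.

## 4. The EM algorithm

In the notation of §3, the objective of the M-step, normalized to vanish at the current iterate $u$, is

$$Q(v\mid u)=\sum_{i,k}w_{ik}(u)\log\frac{v_{ik}}{u_{ik}},$$

the sum being over the positive entries of $u$. When it is finite, one has the identity of [11],

$$L(v)-L(u)=Q(v\mid u)+\sum_{i,k}w_{ik}(u)\log\frac{w_{ik}(u)}{w_{ik}(v)}.$$

The Kullback–Leibler divergence dominates the squared Hellinger distance, so

$$L(v)-L(u)\ge Q(v\mid u)+\big\|\sqrt{w(v)}-\sqrt{w(u)}\big\|^2.\tag{4.1}$$

Here square roots are taken entrywise and the norm is Euclidean.

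**THEOREM 4.1.** *Let $U$ be bounded and tame, let $u^{(0)}\in U$ have positive column sums, and suppose that $u^{(j+1)}$ maximizes $Q(\cdot\mid u^{(j)})$ over $U$ for each $j$. Put $w^{(j)}=w(u^{(j)})$ and $L^*=\lim L(u^{(j)})$. Then for some $\gamma>0$,*

$$L^*-L(u^{(j)})=O(j^{-1-2\gamma}),\qquad \sum_{l\ge j}\big\|\sqrt{w^{(l+1)}}-\sqrt{w^{(l)}}\big\|=O(j^{-\gamma}).$$

*In particular, the posterior probabilities $w^{(j)}$ converge.*

*Proof.* By (4.1), $L(u^{(j)})$ is nondecreasing, and it is bounded because $U$ is. Put $g_j=L^*-L(u^{(j)})$ and $\Delta_j=g_j-g_{j+1}$. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, we have

$$\Delta_j\ge Q(u^{(j+1)}\mid u^{(j)})\ge D(u^{(j)}).$$

Theorem 3.1 with $\ell=L^*$ now gives

$$\Delta_j\ge c\,g_j^{2-\eta}\qquad\text{for all large }j.\tag{4.2}$$

We claim that (4.2) alone implies, with $\gamma=\eta/(2-2\eta)$,

$$g_j=O(j^{-1-2\gamma}),\qquad\sum_{l\ge j}\sqrt{\Delta_l}=O(j^{-\gamma}).\tag{4.3}$$

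This is clear if some $g_j$ is zero. Otherwise, convexity of $s^{\eta-1}$ gives, for large $j$,

$$g_{j+1}^{\eta-1}-g_j^{\eta-1}\ge(1-\eta)\,g_j^{\eta-2}\Delta_j\ge(1-\eta)c,$$

which proves the first estimate. Concavity of $s^{\eta/2}$ gives

$$g_j^{\eta/2}-g_{j+1}^{\eta/2}\ge\tfrac\eta2\,g_j^{\eta/2-1}\Delta_j\ge\tfrac\eta2\sqrt{c\,\Delta_j}.$$

Summing this proves the second estimate. Finally, (4.1) bounds $\|\sqrt{w^{(l+1)}}-\sqrt{w^{(l)}}\|$ by $\sqrt{\Delta_l}$. This completes the proof.

The theorem applies whenever $u$ depends analytically on a parameter restricted to a compact semialgebraic set. Entries of $u$ may tend to zero, and the M-step need not have a unique solution.

*Example* 4.1. *Markov mixtures.* Consider the algorithm of Baum et al. [6] for a hidden Markov chain with finite state space and finite alphabet. Take $N=1$, let $i$ run over the hidden paths, and let $u_{i1}$ be the joint probability of path $i$ and the observed string. This is a polynomial in the parameters, so the posterior distribution of the path converges from every start with positive likelihood. Each reestimated parameter is a ratio of expected counts. It therefore converges whenever its denominator has a positive limit.

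## 5. The EM algorithm for mixtures of exponential families

Theorem 4.1 does not apply to (1.1) as it stands, because the set of matrices may be neither bounded nor tame. For normal components with unknown covariances, for instance, it is unbounded. We shall require tameness only of a bounded part of each family, and show that components outside that part can be discarded at small cost.

Let

$$p_i(x\mid\phi)=b_i(x)\exp\{\theta^Tt_i(x)-A_i(\theta)\},\qquad \phi=\nabla A_i(\theta).$$

We assume that each family is *regular*: $\theta$ takes every value for which the normalizing integral is finite, these values form an open set, and $t_i(X)$ is not confined to a hyperplane. Then $\theta\mapsto\phi$ is an analytic diffeomorphism onto $\Omega_i$, which is the interior of the convex support of $t_i(X)$ [5, Chap. 9]. We allow $d_i=0$, which describes a known component. Put

$$A_i^*(\phi)=\sup_\theta\{\theta^T\phi-A_i(\theta)\},\qquad K_i(\phi',\phi)=A_i^*(\phi')-\theta(\phi)^T\phi'+A_i(\theta(\phi)).$$

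The function $A_i^*$ is lower semicontinuous on $R^{d_i}$ and bounded below on bounded sets. The number $K_i(\phi',\phi)$ is the Kullback–Leibler divergence $E_{\phi'}\log[p_i(X\mid\phi')/p_i(X\mid\phi)]$.

Fix any sample $x_1,\dots,x_N$, and let $S_i=\{k:b_i(x_k)>0\}$. We assume only that each $S_i$ is nonempty and that each $k$ lies in some $S_i$. Let $P_i$ be the convex hull of $\{t_i(x_k):k\in S_i\}$. With $u_{ik}=\alpha_ip_i(x_k\mid\phi_i)$ and $w=w(u)$, the EM iteration is

$$\alpha_i^+=\frac1N\sum_kw_{ik},\qquad \alpha_i^+\phi_i^+=\frac1N\sum_kw_{ik}\,t_i(x_k).\tag{5.1}$$

As in [23], we consider sequences whose terms lie in $\Omega$. This is automatic when each $P_i$ meets $\Omega_i$ and lies in its closure. Positive proportions stay positive, and $\phi_i^{(j)}\in P_i$ for $j\ge1$.

If $\phi'=\sum_{k\in S_i}\lambda_kt_i(x_k)$ is a convex combination lying in $\Omega_i$, then for all $\phi\in\Omega_i$,

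$$\sum_{k\in S_i}\lambda_k\log p_i(x_k\mid\phi)=\sum_{k\in S_i}\lambda_k\log b_i(x_k)+A_i^*(\phi')-K_i(\phi',\phi).\tag{5.2}$$

It follows that (5.1) maximizes $Q(\cdot\mid u)$ over $\Omega$, and that

$$Q(u^+\mid u)=N\sum_i\alpha_i^+\log\frac{\alpha_i^+}{\alpha_i}+N\sum_i\alpha_i^+K_i(\phi_i^+,\phi_i).\tag{5.3}$$

Our hypothesis on the $i$th family is the following.

*Condition* 1. For every $M$ there is a nonempty set $\Gamma_i\subseteq\Omega_i$, containing every $\phi\in P_i\cap\Omega_i$ with $A_i^*(\phi)\le M$, such that

(a) the set $V_i=\{(p_i(x_1\mid\phi),\dots,p_i(x_N\mid\phi)):\phi\in\Gamma_i\}$ is bounded and tame;

(b) for some $C$, all $k$ and all $\phi,\phi'\in\Gamma_i$,

$$\big(\sqrt{p_i(x_k\mid\phi')}-\sqrt{p_i(x_k\mid\phi)}\big)^2\le CK_i(\phi',\phi).$$

**THEOREM 5.1.** *A regular family satisfies Condition 1 in each of the following cases:*

(i) $P_i\subseteq\Omega_i$;

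(ii) *$t_i(X)$ has probability zero of lying in any given supporting hyperplane of $\overline{\Omega}_i$;*

(iii) *the sample space is finite, with counting measure;*

(iv) *the sample space is $\{0,1,2,\dots\}$, with counting measure, and $t_i(x)=x$;*

(v) *the family is a finite product of families of the above kinds, with freely varying parameters.*

*Proof.* Any compact subset of $\Omega_i$ is contained in a finite union $\Gamma_i$ of compact boxes in $\Omega_i$. Such a $\Gamma_i$ satisfies (a) by (T1). It satisfies (b) because, on the convex hull of $\Gamma_i$, the functions $\sqrt{p_i(x_k\mid\cdot)}$ are Lipschitz and the Hessian of $A_i^*$ is uniformly positive definite. This settles (i).

For (ii), the set $\{\phi\in P_i:A_i^*(\phi)\le M\}$ is compact, so it is enough to show that $A_i^*=\infty$ outside $\Omega_i$. If $\phi\notin\Omega_i$, separation and the hypothesis give a vector $v$ with $v^T(t_i(X)-\phi)<0$ almost surely. For a fixed natural parameter $\theta$ and $s>0$,

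$$A_i^*(\phi)\ge\theta^T\phi-A_i(\theta)-\log E_\theta\exp\{s\,v^T(t_i(X)-\phi)\}.$$

The right side tends to infinity with $s$, by dominated convergence.

In (iii) and (iv) the densities are probabilities. They are therefore bounded, and (b) is the Hellinger bound used in (4.1). In (iii), take $\Gamma_i=\Omega_i$. Each $p_i(x_k\mid\phi)$ is a rational function of real powers of the variables $e^{\theta_l}$, so $V_i$ is tame.

In (iv) we may assume that the support is infinite, with least point $x_0$. Take $\Gamma_i=\{\phi\in\Omega_i:\phi\le1+\max_kx_k\}$. In terms of $z=e^\theta$, this is an interval $(0,z_1]$, and for $x$ in the support,

$$p_i(x\mid\phi)=\frac{b_i(x)z^{x-x_0}}{\sum_{y\ge x_0}b_i(y)z^{y-x_0}}.$$

By regularity, $z_1$ is less than the radius of convergence of the denominator. The ratio is thus analytic near $[0,z_1]$, and $V_i$ is tame.

In (v), both $A_i^*$ and $K_i$ are sums over the factors. Each summand of $A_i^*$ is bounded below on $P_i$, so an upper bound on the sum bounds each summand. Take $\Gamma_i$ to be the product of the corresponding sets for the factors. Properties (a) and (b) pass to products of bounded functions. This completes the proof.

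To state the main theorem, write $p_k^{(j)}=p(x_k\mid\Phi^{(j)})$ and

$$R_i^{(j)}(\phi)=\frac1N\sum_k\frac{p_i(x_k\mid\phi)}{p_k^{(j)}}.$$

Up to normalization, this is Lindsay's gradient function [19]. Say that a sequence $z^{(j)}$ *converges with order $\gamma$* if $\sum_{l\ge j}\|z^{(l+1)}-z^{(l)}\|=O(j^{-\gamma})$.

**THEOREM 5.2.** *Suppose that each component family is regular and satisfies Condition 1. Let $\{\Phi^{(j)}\}$ be any sequence in $\Omega$ generated by (5.1), with positive initial proportions. Suppose that $L^*=\lim L(\Phi^{(j)})$ is finite. Then the following hold.*

(i) *There is a $\gamma>0$ such that $L^*-L(\Phi^{(j)})=O(j^{-1-2\gamma})$ and the sequences*

$$\sqrt{w_{ik}^{(j)}},\qquad \log p_k^{(j)},\qquad\alpha_i^{(j)},\qquad\alpha_i^{(j)}\phi_i^{(j)}$$

*converge with order $\gamma$. If $\hat\alpha_i=\lim\alpha_i^{(j)}$ is positive, then $\phi_i^{(j)}$ also converges with order $\gamma$, to a point of $\overline\Omega_i$. In particular, the mixing distribution converges.*

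(ii) *Let $\hat R_i=\lim R_i^{(j)}$. For every $i$, $\hat R_i(\phi_i^{(j)})$ tends to a number $\rho_i\in(0,1]$, and $\rho_i=1$ if $\hat\alpha_i>0$. The sequence $A_i^*(\phi_i^{(j)})$ is bounded, and every limit point of $\phi_i^{(j)}$ in $\Omega_i$ is a critical point of $\hat R_i$.*

(iii) *If $d_i=1$ and $\hat R_i$ is not constant, then $\phi_i^{(j)}$ converges even when $\hat\alpha_i=0$. The function $\hat R_i$ is not constant if $t_i(X)$ has positive probability of differing from all of $t_i(x_1),\dots,t_i(x_N)$.*

(iv) *If the limit lies in $\Omega$, has positive proportions, and the Hessian of $L$ on $\Omega$ is nonsingular there, then $\|\Phi^{(j)}-\lim_l\Phi^{(l)}\|=O(\lambda^j)$ for some $\lambda<1$.*

(v) *For each $B$, only finitely many numbers not exceeding $B$ occur as $L^*$ when the starting value varies. One exponent $\gamma$ serves for all sequences with $L^*\le B$.*

*Remark.* Condition 1 is used only to place the iterates in sets with properties (a) and (b). Hence (i)–(iv) hold without it for any regular family whose iterates stay in a compact subset of $\Omega_i$. In the setting of [23, Thm. 5.2], the Hessian at the consistent root is almost surely nonsingular for large $N$, by [23, (3.11)], so that setting falls under (iv).

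*Proof.* Fix $B\ge L^*$. Put $g_j=L^*-L(\Phi^{(j)})$ and $\Delta_j=g_j-g_{j+1}$, so that $\Delta_j\to0$. When $j$ is fixed, we omit it and mark the next iterate by $+$. By (4.1), (5.3) and the Hellinger bound,

$$\Delta_j\ge\big\|\sqrt{w^+}-\sqrt w\big\|^2+N\sum_i\big(\sqrt{\alpha_i^+}-\sqrt{\alpha_i}\big)^2+N\sum_i\alpha_i^+K_i(\phi_i^+,\phi_i).\tag{5.4}$$

*Step* 1. *Components with large proportions are controlled.* Since $u_{ik}^+\le p_k^+$, we have $\sum_{i,k}w_{ik}\log u_{ik}^+\le L(\Phi^+)\le B$. By (5.2), the left side equals

$$N\sum_i\alpha_i^+A_i^*(\phi_i^+)+N\sum_i\alpha_i^+\log\alpha_i^++\sum_i\sum_{k\in S_i}w_{ik}\log b_i(x_k).$$

The last two sums are bounded, and each $A_i^*$ is bounded below on $P_i$. Hence there is a constant $C_0>0$, depending only on the families, the sample and $B$, such that

$$L^*\ge-C_0,\qquad\alpha_i^{(j)}A_i^*(\phi_i^{(j)})\le C_0\quad(j\ge1).\tag{5.5}$$

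*Step* 2. *The fitted values vary slowly.* Fix $k$ and a large $j$, and choose $i$ with $w_{ik}^{(j)}\ge1/m$. By (5.4), $w_{ik}^{(j-1)}$ and $w_{ik}^{(j+1)}$ are at least $1/(2m)$. By (5.1), $\alpha_i^{(j)}$ and $\alpha_i^{(j+1)}$ are at least $1/(2mN)$. By (5.5), both $\phi_i^{(j)}$ and $\phi_i^{(j+1)}$ then lie in the set $\Gamma_i$ given by Condition 1 for $M=2mNC_0$.

Property (a) now gives

$$p_k^{(j)}=u_{ik}^{(j)}/w_{ik}^{(j)}\le C_2\qquad\text{for all }k\text{ and all large }j,\tag{5.6}$$

where $C_2$ does not depend on the starting value. As $L(\Phi^{(j)})\ge L(\Phi^{(0)})$, the $p_k^{(j)}$ are also bounded away from zero. Properties (a) and (b), together with (5.4), give

$$\big|\sqrt{u_{ik}^+}-\sqrt{u_{ik}}\big|\le C\big|\sqrt{\alpha_i^+}-\sqrt{\alpha_i}\big|+C\sqrt{\alpha_i^+K_i(\phi_i^+,\phi_i)}\le C\sqrt{\Delta_j}.$$

Since $\sqrt{p_k}=\sqrt{u_{ik}}/\sqrt{w_{ik}}$, another use of (5.4) yields

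$$\big|\log p_k^{(j+1)}-\log p_k^{(j)}\big|\le C\sqrt{\Delta_j}\qquad\text{for large }j.\tag{5.7}$$

*Step* 3. *The remaining components can be discarded.* Put

$$\rho_i^{(j)}=\alpha_i^{(j+1)}/\alpha_i^{(j)}=R_i^{(j)}(\phi_i^{(j)}).$$

Taking $\phi=\phi'$ in (5.2) shows that $\max_kp_i(x_k\mid\phi)\ge c\exp A_i^*(\phi)$ on $P_i\cap\Omega_i$. With (5.6), this gives

$$\rho_i^{(j)}\ge c\exp A_i^*(\phi_i^{(j)})\qquad\text{for large }j,\tag{5.8}$$

where $c$ does not depend on the starting value. Choose $M$ with $ce^M\ge4$, and take $\Gamma_i$ and $V_i$ from Condition 1 for this $M$. Let $U$ be the set of matrices whose $i$th row is $\beta_iv_i$, where $v_i\in V_i$, $\beta_i\ge0$ and $\sum_i\beta_i\le1$. This set is bounded and tame, and it depends only on the families, the sample and $B$. Let $D$ be the function (3.1) for this $U$.

Fix a large $j$, and let $I=\{i:\rho_i^{(j)}\ge4\}$. Let $\tilde u$ be $u^{(j)}$ with the rows in $I$ replaced by zero. By (5.8), $\phi_i\in\Gamma_i$ for $i\notin I$, so $\tilde u\in U$.

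For $i\in I$ we have $(\sqrt{\alpha_i^+}-\sqrt{\alpha_i})^2\ge\alpha_i^+/4\ge\alpha_i$. Put $\varepsilon_k=\sum_{i\in I}w_{ik}$ and $a=\sum_{i\in I}\alpha_i$. Then (5.4) gives

$$\sum_k\varepsilon_k=N\sum_{i\in I}\alpha_i^+\le4\Delta_j,\qquad Na\le\Delta_j.$$

In particular, $\varepsilon_k$ and $a$ are at most $\frac12$ for large $j$. Since $p_k(\tilde u)=(1-\varepsilon_k)p_k$, we obtain

$$g_j\le L^*-L(\tilde u)\le g_j+8\Delta_j.\tag{5.9}$$

We claim that

$$D(\tilde u)\le4\Delta_j.\tag{5.10}$$

Let $y$ be admissible for $\tilde u$ in (3.1). Define $v$ to agree with $u$ in the rows in $I$, and with $(1-a)\tilde u(1+y)$ in the other rows. Each row of $v$ consists of the values of a density from the appropriate family, multiplied by a weight, and these weights sum to at most one. Rescaling them to sum to one can only increase $Q$. The optimality of the M-step and (4.1) therefore give

$$\Delta_j\ge Q(v\mid u)\ge\sum_{i\notin I}\sum_kw_{ik}(y_{ik}-y_{ik}^2)-2Na.$$

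For $i\notin I$, the differences $w_{ik}(\tilde u)-w_{ik}$ are nonnegative, and their sum over such $i$ is $\varepsilon_k$. Since $y-y^2\le\frac14$, it follows that

$$\sum_{i,k}w_{ik}(\tilde u)(y_{ik}-y_{ik}^2)\le\Delta_j+2Na+\tfrac14\sum_k\varepsilon_k\le4\Delta_j.$$

This proves (5.10).

*Step* 4. *Proof of* (i) *and* (v). Apply Theorem 3.1(i) to $U$ with $\ell=L^*$. If $j$ is large and $g_j>0$, then (5.9) and (5.10) give

$$4\Delta_j\ge D(\tilde u)\ge c\,(L^*-L(\tilde u))^{2-\eta}\ge c\,g_j^{2-\eta}.$$

Thus (4.2) holds, and so does (4.3). By (5.4) and (5.7), $\sqrt{w^{(j)}}$ and $\log p_k^{(j)}$ converge with order $\gamma$. The same is then true of $w^{(j)}$, and of $\alpha_i^{(j)}$ and $\alpha_i^{(j)}\phi_i^{(j)}$, which by (5.1) are linear in $w^{(j-1)}$. If $\hat\alpha_i>0$, it is also true of their quotient $\phi_i^{(j)}$. This proves (i).

By (5.9) and (5.10), $L(\tilde u)\to L^*$ and $D(\tilde u)\to0$ as $j\to\infty$. By (5.5), $L^*\in[-C_0,B]$. Theorem 3.1(ii) leaves only finitely many possibilities for $L^*$. Since $\gamma$ depends only on $U$ and $L^*$, we may take the least of finitely many exponents. This proves (v).

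*Step* 5. *Proof of* (ii). We use the ascent property of the mean shift iteration (cf. [8]). Put $\lambda_k=w_{ik}/(N\alpha_i^+)$ and $\kappa_j=K_i(\phi_i^{(j+1)},\phi_i^{(j)})$. Jensen's inequality and (5.2) give

$$\frac{R_i^{(j)}(\phi_i^+)}{R_i^{(j)}(\phi_i)}=\sum_{k\in S_i}\lambda_k\frac{p_i(x_k\mid\phi_i^+)}{p_i(x_k\mid\phi_i)}\ge e^{\kappa_j}.$$

Replacing $R_i^{(j)}$ by $R_i^{(j+1)}$ in the numerator and using (5.7), we find that, for large $j$,

$$\log\rho_i^{(j+1)}\ge\log\rho_i^{(j)}+\kappa_j-C\sqrt{\Delta_j}.\tag{5.11}$$

Since $\sum\sqrt{\Delta_j}<\infty$, the sequence $\rho_i^{(j)}$ has a limit $\rho_i\in(0,\infty]$. The products $\alpha_i^{(0)}\prod_{l<j}\rho_i^{(l)}=\alpha_i^{(j)}$ never exceed one, so $\rho_i\le1$. Clearly $\rho_i=1$ if $\hat\alpha_i>0$.

It now follows from (5.11) that $\kappa_j\to0$, and from (5.8) that $A_i^*(\phi_i^{(j)})$ is bounded. Also $\hat R_i/R_i^{(j)}\to1$ uniformly on $\Omega_i$, so $\hat R_i(\phi_i^{(j)})\to\rho_i$.

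Let $\hat\phi\in\Omega_i$ be a limit point of $\phi_i^{(j)}$. For $\phi$ near $\hat\phi$, $\theta=\theta(\phi)$, small $\zeta$ and every $\phi'\in\Omega_i$,

$$K_i(\phi',\phi)\ge\zeta^T\phi'-A_i(\theta+\zeta)+A_i(\theta)\ge\zeta^T(\phi'-\phi)-C\|\zeta\|^2.$$

As $\kappa_j\to0$, we conclude that $\phi_i^{(j+1)}-\phi_i^{(j)}\to0$ along any subsequence on which $\phi_i^{(j)}\to\hat\phi$. But (5.1) can be written as

$$\phi_i^{(j+1)}-\phi_i^{(j)}=\nabla_\theta\log R_i^{(j)}(\phi_i^{(j)}).\tag{5.12}$$

Passing to the limit gives $\nabla\hat R_i(\hat\phi)=0$.

*Step* 6. *Proof of* (iii). Suppose that $d_i=1$ and that the bounded sequence $\phi_i^{(j)}$ does not converge. Let $J$ be the open interval between its lower and upper limits, and take $s<s'$ in $J$. If $\phi\le s$ and $\phi'\ge s'$, then

$$K_i(\phi',\phi)=\int_\phi^{\phi'}(\phi'-z)\,(A_i^*)''(z)\,dz\ge K_i(s',s)>0.$$

Since $\kappa_j\to0$, the sequence eventually cannot jump upward over $(s,s')$, so it visits that interval infinitely often. Every point of $J$ is therefore a limit point. By (ii), $\hat R_i=\rho_i$ on $J$, and by analyticity $\hat R_i$ is constant.

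If $\hat R_i$ is constant, then $e^{A_i(\theta)}$ is a linear combination of the functions $e^{\theta t_i(x_k)}$. By uniqueness of Laplace transforms, $t_i(X)$ then takes only the observed values, almost surely. This proves (iii).

*Step* 7. *Proof of* (iv). Eliminate $\alpha_m$, so that the parameters are locally unconstrained. By (ii), the limit $\hat\Phi$ is a critical point of $L$. Nonsingularity of the Hessian gives, for large $j$,

$$g_j\le C\|\Phi^{(j)}-\hat\Phi\|^2\le C\|\nabla L(\Phi^{(j)})\|^2.$$

As a function of the parameters, $Q(\cdot\mid u^{(j)})$ has gradient $\nabla L(\Phi^{(j)})$ at $\Phi^{(j)}$. Its second derivatives are bounded near $\hat\Phi$, uniformly in $j$. Hence

$$\Delta_j\ge c\|\nabla L(\Phi^{(j)})\|^2\ge cg_j.$$

Thus $g_j$ decreases geometrically. So does $\sum_{l\ge j}\sqrt{\Delta_l}$, and (iv) follows as in Step 4. This completes the proof.

Statement (ii) contains the inequalities $\hat R_i\le1$ at the limit points. These are the Kuhn–Tucker conditions for the proportions [23, (3.7)], which are stronger than the likelihood equations obtained in [23, Thm. 5.1]. In the first two examples below, the Kuhn–Tucker conditions also hold at the boundary of $\Omega_i$.

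*Example* 5.1. *Poisson densities.* The likelihood is bounded, and Theorem 5.1(iv) and Theorem 5.2(iii) apply. Hence the entire vector $\Phi^{(j)}$ converges, for every sample that is not identically zero and every start with positive proportions.

A mean may tend to zero. In that case $\hat R_i(0)=\rho_i>0$, and (5.12) reads $\phi_i^+=\phi_i(1+R_i'/R_i)$, with derivatives taken in $\phi$. If $\hat R_i'(0)$ were positive, $\phi_i^{(j)}$ would eventually increase, which is impossible. So $\hat R_i'(0)\le0$, and the limit is a Kuhn–Tucker point of $L$ on the closure of $\Omega$.

*Example* 5.2. *Latent class densities.* In Example 1.1, suppose that no response is constant over the sample, so that the iteration is defined. The likelihood is bounded and Theorem 5.1(iii) applies. The proportions converge, and so do the response probabilities of every class with $\hat\alpha_i>0$.

For such a class, (5.12) reads

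$$\phi_{il}^+-\phi_{il}=\phi_{il}(1-\phi_{il})\,\partial_lR_i/R_i.$$

As in Example 5.1, $\partial_l\hat R_i$ at the limit is nonpositive if $\phi_{il}^{(j)}\to0$, nonnegative if $\phi_{il}^{(j)}\to1$, and zero otherwise. Since $\nabla_{\phi_i}L=N\alpha_i\nabla R_i$, every limit point of $\Phi^{(j)}$ is a Kuhn–Tucker point on the closure of $\Omega$.

*Example* 5.3. *Continuous densities.* Theorem 5.1(ii) covers the multivariate normal, gamma, beta and Dirichlet families with all parameters unknown. For these, the likelihood can be unbounded. If it stays bounded along the sequence, then Theorem 5.2(ii) and the proof of Theorem 5.1 show that every $\phi_i^{(j)}$ stays in a compact subset of $\Omega_i$. Thus a component cannot degenerate while the likelihood stays bounded, even if its proportion tends to zero.

For exponential densities with positive observations, and for univariate normal densities with known variances, $P_i\subseteq\Omega_i$ and $d_i=1$. The likelihood is then bounded along the sequence, and all of $\Phi^{(j)}$ converges.

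## 6. Performance of the EM algorithm

Linear convergence does not survive the removal of the hypotheses of [23, Thm. 5.2]. We show that no fixed exponent $\gamma$ does either.

*Example* 6.1. Let $r\ge2$ be an integer. On the sample space $\{0,1,r\}$, take

$$p_1(x)=\frac{z^x}{1+z+z^r},\qquad z=e^\theta,$$

and let $p_2$ be the unit mass at 1. The sample is $x_1=0$, $x_2=1$. Let $w$ be the posterior probability that $x_2$ belongs to the first component. The M-step gives $\alpha_1=(1+w)/2$ and $\phi_1=w/(1+w)$. Start from a point of this form with $w>0$ small.

The equation $\phi_1=(z+rz^r)/(1+z+z^r)$ and the next E-step give

$$w=\frac{z+rz^r}{1-(r-1)z^r},\qquad w^+=\frac{z}{1-(2r-1)z^r}.$$

Hence $w^+=w-rw^r+O(w^{r+1})$. The sequence decreases to zero, and the increments of $(w^{(j)})^{1-r}$ tend to $r(r-1)$. Therefore

$$w^{(j)}\sim\big(r(r-1)j\big)^{-1/(r-1)}.$$

The log-likelihood is

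$$L=-2\log2+\log\big(1-(2r-1)z^r\big)-2\log\big(1-(r-1)z^r\big)=-2\log2-z^r+O(z^{2r}).$$

With $\gamma=1/(2r-2)$, it follows that $\sqrt{w^{(j)}}$ is of exact order $j^{-\gamma}$ and that $L^*-L(\Phi^{(j)})$ is of exact order $j^{-1-2\gamma}$. So the two rates in Theorem 5.2(i) are attained simultaneously, for arbitrarily small $\gamma$, with two components and two observations. The error in $\alpha_1$ is of order $j^{-1/(r-1)}$.

The example has a practical consequence. The error in the log-likelihood is always $o(1/j)$ under the hypotheses of Theorem 5.2, whereas the error in the parameters may decrease like an arbitrarily small power of $1/j$. A log-likelihood that has nearly stopped changing is therefore weak evidence that the parameters are near their limit.

Three questions are left open. We do not know whether Condition 1 can be dropped for all regular families. We do not know whether the parameter of a vanishing component must converge outside the case of Theorem 5.2(iii). Finally, our proof gives no explicit lower bound on $\gamma$ in terms of the families and the sample.
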